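# Implicit Regularization in Overparameterized Tucker Factorization: Exact Recovery at Arbitrary Multilinear Rank

Claude

*Autonomous unpublished manuscript*

**Abstract**

We prove that implicit regularization alone lets a Tucker factorization recover a tensor of low multilinear rank. The model has a full-size core and square factors, so it can represent every $d\times\dots\times d$ tensor of order $N\ge3$. It is trained by gradient flow on the unregularized square loss, from a zero core and orthogonal factors of scales $\alpha^{N-1},\dots,\alpha,1$. For almost every ground-truth core of size $r_1\times\dots\times r_N$ and all large $d$, we show that $3r_1d^{N/2}$ Gaussian measurements suffice with high probability: the flow converges, and its limit tends to the ground truth as $\alpha\to0$. The exponent $N/2$ is that of the best known polynomial-time methods. The flow uses no spectral initialization and no bound on the rank. Neither depth nor sparsity of the learned core is needed.

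## 1 INTRODUCTION

A model that can fit any training data generalizes only if the training algorithm selects the right fit. For matrix factorization this selection is fairly well understood. Following Gunasekar et al. (2017), it was proved that gradient descent from a small initialization recovers a low-rank matrix from few measurements, even when the factors impose no rank constraint (Li et al., 2018; Stöger and Soltanolkotabi, 2021).

Two papers raised the same question for Tucker factorization. Milanesi et al. (2021) observed that gradient descent on an unconstrained Tucker model finds solutions of low multilinear rank. Hariz et al. (2024) then derived differential equations for the norms of the slices of the core, and proposed that depth makes the core sparse and thereby lowers the rank. These equations do not determine where the flow ends, so they leave open whether it recovers the tensor that generated the data.

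Two obstacles separate this problem from the matrix case. First, with about $d^{N/2}$ measurements, the noise in every mode-$n$ unfolding of the initial gradient is much larger than the signal in spectral norm. Second, beyond rank one, the flow may pass several saddle points, whose singular subspaces need not be nested. Spurious directions must stay small throughout.

We overcome both obstacles. Our results are the following:

- gradient flow on a fully overparameterized Tucker model, from an initialization that does not depend on the data, recovers generic tensors of any fixed order and multilinear rank;
- $3r_1d^{N/2}$ Gaussian measurements suffice for large $d$, with no logarithmic factor and no condition number in this bound;
- the learned core acquires exactly the multilinear rank of the ground truth, although none of its slices need vanish.

Earlier analyses of implicit regularization in CP factorization treat rank one under an assumption on the rank-one trajectories (Razin et al., 2021), or fully observed orthogonal tensors (Ge et al., 2021; Yarotsky et al., 2026). The closest recovery theorems concern tubal rank, where the factorization is bilinear (Karnik et al., 2025; Liu et al., 2026). For Tucker models, Frandsen and Ge (2022) and Furman et al. (2026) study the landscape under full observation.

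Guarantees for Tucker models at sample size $d^{N/2}$ use a spectral initialization and a rank bound, together with regularization, preconditioning or retractions (Han et al., 2022; Tong et al., 2022; Luo and Zhang, 2024). Luo and Zhang also give low-degree evidence that polynomial-time methods need this many samples. Penalizing the nuclear norms of the mode-$n$ unfoldings needs order $d^{N-1}$ (Mu et al., 2014). Ding et al. (2025, 2026) showed that overparameterization helps specially designed stochastic gradient methods in rank-one tensor PCA. We know of no published recovery guarantee for plain gradient flow on an unconstrained Tucker model at general multilinear rank.

## 2 PRELIMINARIES

Tensors are written with calligraphic letters. The symbol $\|\cdot\|$ is the Euclidean or Frobenius norm, $\|\cdot\|_2$ is the spectral norm, and $\sigma_i$ is the $i$-th largest singular value. We write $X_{(n)}$ for the mode-$n$ unfolding of $\mathcal X$, and $\Pi_n(\mathcal X)$ for the orthogonal projector onto its column space. The multilinear rank of $\mathcal X$ is the tuple of the ranks of its unfoldings.

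The mode product is defined by $(\mathcal X\times_nV)_{(n)}=VX_{(n)}$. Repeated products are abbreviated, as in $\mathcal X\times_{n<N}V_n$. If $\mathcal X$ has order $n<N$, then $\mathcal Z[\mathcal X]$ is the contraction of $\mathcal X$ with the first $n$ modes of $\mathcal Z$.

The nuclear norm $\|\mathcal X\|_*\ge\|\mathcal X\|$ is the least value of $\sum_i\|\mathcal X_i\|$ over decompositions of $\mathcal X$ into rank-one tensors $\mathcal X_i$. Expanding $\mathcal G$ into mode-$N$ fibers and applying Cauchy–Schwarz gives

$$\|\mathcal G\times_{n\le N}V_n\|_*\le\|\mathcal G\|\,\|V_N\|_2\prod_{n<N}\|V_n\|.\tag{1}$$

In particular, $\|\mathcal X\|_*\le k^{(N-1)/2}\|\mathcal X\|$ if the first $N-1$ unfoldings of $\mathcal X$ have rank at most $k$.

## 3 OVERPARAMETERIZED TUCKER FACTORIZATION

**Tensor sensing.** Fix $N\ge3$ and a core $\mathcal C\in\mathbb R^{r_1\times\dots\times r_N}$ of multilinear rank $(r_1,\dots,r_N)$. The ground truth is $\mathcal T=\mathcal C\times_{n\le N}B_n$, where the matrices $B_n\in\mathbb R^{d\times r_n}$ have orthonormal columns and are otherwise arbitrary. We observe $y=\mathsf A\mathcal T\in\mathbb R^m$, where $(\mathsf A\mathcal X)_i=\langle\mathcal A_i,\mathcal X\rangle$.

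The parameters are $\theta=(\mathcal G,V_1,\dots,V_N)$, with $\mathcal G\in\mathbb R^{d\times\dots\times d}$ and $V_n\in\mathbb R^{d\times d}$. The model and the loss are

$$\mathcal W=\mathcal G\times_1V_1\cdots\times_NV_N,\qquad\Phi(\theta)=\tfrac12\|\mathsf A\mathcal W-y\|^2.$$

This is the factorization of Hariz et al. (2024) with $k_1=\dots=k_N=0$. It attains zero loss on an affine space of tensors of dimension at least $d^N-m$.

**Gradient flow.** For $0<\alpha<1$ and orthogonal matrices $Q_n$, we study

$$\theta'=-\nabla\Phi(\theta),\qquad\mathcal G(0)=0,\qquad V_n(0)=\alpha_nQ_n,\qquad\alpha_n=\alpha^{N-n}.\tag{2}$$

The solution exists for all $t\ge0$, because $\int\|\theta'\|^2dt\le\frac12\|y\|^2$. The tensor $\mathcal W(t)$ does not depend on the $Q_n$. Put

$$g=\|\mathcal G\|,\qquad\mathcal R=\mathsf A^*(y-\mathsf A\mathcal W),\qquad M_n=(\mathcal R\times_{j\ne n}V_j^\top)_{(n)}.$$

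In each mode, the flow reads

$$V_n'=M_nG_{(n)}^\top,\qquad G_{(n)}'=V_n^\top M_n.\tag{3}$$

## 4 THEORETICAL ANALYSIS

We state the results here and prove them in Appendix A.

### 4.1 Dynamics of Gradient Flow Over Tucker Factorization

Everything rests on two estimates for systems of the form (3).

**Lemma 4.1.** *Let $V\in\mathbb R^{d\times d}$ and $G\in\mathbb R^{d\times D}$, with $D\ge d$, satisfy $V'=MG^\top$ and $G'=V^\top M$ for a continuously differentiable $M(t)$. Then $V^\top V-GG^\top$ is constant. Suppose that it equals $\nu^2I$ with $\nu>0$, and let $t_0\le t$.*

*i. Let unit vectors $p,q$ evolve by $p'=Mq-\varrho p$ and $q'=M^\top p-\varrho q$, where $\varrho=p^\top Mq$. Then*

$$\varrho'=\|p'\|^2+\|q'\|^2+p^\top M'q,\qquad\int_{t_0}^t\varrho\le\log\frac{4\|V(t_0)\|_2\|V(t)\|_2}{\nu^2}.$$

*ii. For every $k\le d$,*

$$\sigma_k(G(t))\le\sqrt2\,\|V(t_0)\|_2\exp\Big(\int_{t_0}^t\frac1k\sum_{i\le k}\sigma_i(M)\Big).$$

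For the flow (2), the conservation law is

$$V_n^\top V_n=\alpha_n^2I+G_{(n)}G_{(n)}^\top.\tag{4}$$

Such laws are standard (Arora et al., 2018; Du et al., 2018), and the diagonal of (4) appears in Lemma 4.1 of Hariz et al. (2024). Min et al. (2021) used imbalance to prove convergence of linear networks. Here, part (i) limits the time spent near a saddle point without any random perturbation, and part (ii) converts a bound on time into a bound on rank.

We next describe the admissible ground truths. Say that $\mathcal Z$ is *normal at* $\mathcal W$ if

$$\mathcal Z\times_{n<N}\Pi_n(\mathcal W)=0\quad\text{and}\quad Z_{(n)}W_{(n)}^\top=0\ \text{ for all }n<N.$$

This expresses orthogonality to the manifold on which the first $N-1$ ranks are fixed (compare Koch and Lubich, 2010).

**Definition 4.2.** The core $\mathcal C$ is *regular* if the following hold in $\mathbb R^{r_1\times\dots\times r_N}$.

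- **(R1)** $\mathcal C$ is not normal at any $\mathcal W\ne0$.
- **(R2)** The set $\mathsf S=\{\mathcal W:\mathcal C-\mathcal W\text{ is normal at }\mathcal W\}$ is finite.
- **(R3)** For each $\mathcal W\in\mathsf S\setminus\{0,\mathcal C\}$, there is $n<N$ such that $(\mathcal C-\mathcal W)\times_{j<N,\,j\ne n}\Pi_j(\mathcal W)\ne0$.

**Proposition 4.3.** *If $r_N\ge2$ and $r_n\le\prod_{j\ne n}r_j$ for all $n$, then Lebesgue almost every core is regular. Every nonzero core of size $1\times\dots\times1$ is regular.*

Every multilinear rank satisfies $r_n\le\prod_{j\ne n}r_j$. The proposition therefore covers all nonzero multilinear ranks, after reordering the modes if $r_N=1$.

For the measurements, put $\mathcal Y=\mathsf A^*y$ and $\delta=d^{-1/5}$.

**Definition 4.4.** The operator $\mathsf A$ is *admissible* for $\mathcal T$ if there are $s_1,\dots,s_N\ge0$ with $s_{n-1}^2=ds_n^2$, and $b_1\ge s_1^2$, such that the following hold.

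- **(H1)** For all unit rank-one $\mathcal X,\tilde{\mathcal X}$ of order $N$,
$$|\langle\mathsf A\mathcal X,\mathsf A\tilde{\mathcal X}\rangle-\langle\mathcal X,\tilde{\mathcal X}\rangle|\le\delta.$$
- **(H2)** For $2\le n<N$ and all unit rank-one $\mathcal X,\tilde{\mathcal X}$ of order $n$,
$$|\langle\mathcal Y[\mathcal X],\mathcal Y[\tilde{\mathcal X}]\rangle-\langle\mathcal T[\mathcal X],\mathcal T[\tilde{\mathcal X}]\rangle-s_n^2\langle\mathcal X,\tilde{\mathcal X}\rangle|\le\delta.$$
- **(H3)** $Y_{(1)}Y_{(1)}^\top\preceq T_{(1)}T_{(1)}^\top+b_1I$ and $\|Y_{(1)}\|_2^2\ge b_1+\frac15\|T_{(1)}\|_2^2$.

Condition (H1) is a restricted isometry property. The other two allow the noise levels $s_n$ to be arbitrarily large, provided that the noise is nearly isotropic.

**Proposition 4.5.** *Let the $\mathcal A_i$ have independent $\mathcal N(0,1/m)$ entries, with $m\ge3r_1d^{N/2}$. If $d$ is large enough in terms of $\mathcal C$, then $\mathsf A$ is admissible for $\mathcal T$ with probability at least $1-e^{-d/1000}$.*

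The next theorem says that the flow leaves the origin along the signal, and gains an amount of loss that does not depend on $d$.

**Theorem 4.6.** *Let $\mathcal C$ satisfy (R1). There are $a\in(0,1]$ and $d_0$, depending only on $\mathcal C$, with the following property. If $d\ge d_0$ and $\mathsf A$ is admissible, then every sequence $\alpha\to0$ has a subsequence along which, for a constant $\bar g\ge\sqrt d$ and some times $t_1<t_2$:*

*i. $g(t_1)=\bar g\alpha$, and $g$ is increasing and at most $1$ on $[t_1,t_2]$;*

*ii. $\int_{t_1}^{t_2}g^{N-2}dt\le(2/a)\log(1/\alpha)$;*

*iii. $\Phi(\theta(t_2))\le\frac12\|y\|^2-a^2/11$.*

Because the scales are graded, the factors start moving one at a time. The effect resembles the recursive unfolding of Montanari and Richard (2014), and extends the link between small initialization and spectral methods found by Stöger and Soltanolkotabi (2021). The difficulty is that earlier factors keep moving while later ones are learned, and could lose the signal. We exclude this with a monotone quantity that cancels the isotropic noise. It refines the normalized margin of Lyu and Li (2020).

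### 4.2 Implicit Bias Towards the Ground Truth

Our main theorem is deterministic.

**Theorem 4.7.** *Let $\mathcal C$ be regular. There is $d_0=d_0(\mathcal C)$ such that the following holds whenever $d\ge d_0$ and $\mathsf A$ is admissible for $\mathcal T$. For all sufficiently small $\alpha$, the flow (2) converges to a point of zero loss, and*

$$\lim_{\alpha\to0}\ \lim_{t\to\infty}\mathcal W(t)=\mathcal T.$$

Together with Propositions 4.3 and 4.5, it gives the announced guarantee.

**Corollary 4.8.** *For almost every core of a size allowed by Proposition 4.3, every $d\ge d_0(\mathcal C)$ and every choice of $B_1,\dots,B_N$, the conclusion of Theorem 4.7 holds for $m\ge3r_1d^{N/2}$ Gaussian measurements, with probability at least $1-e^{-d/1000}$.*

No early stopping is involved. The saddle-to-saddle picture behind the proof is familiar from Li et al. (2021), but we never identify the sequence of saddles. We show that their total duration is at most $K\log(1/\alpha)$, where $K$ depends only on $\mathcal C$. By Lemma 4.1(ii), only a bounded number of singular values can grow to order one in that time. Restricted isometry then identifies the limit.

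### 4.3 Relation to Structured Sparsity

The parameters themselves reveal the multilinear rank.

**Proposition 4.9.** *In the setting of Theorem 4.7, consider the limiting parameters as $t\to\infty$.*

*i. For every $n$, as $\alpha\to0$, $\sigma_{r_n+1}(G_{(n)})$ tends to zero and $\sigma_{r_n}(G_{(n)})$ stays bounded away from zero. The same holds for $V_n$ when $n<N$.*

*ii. If the $Q_n$ are Haar distributed, the probability that some slice of $\mathcal G$ has norm below $\epsilon$ tends to zero as $\epsilon\to0$, uniformly over small $\alpha$.*

Thus exactly $r_n$ slices survive in the higher-order singular value decomposition of the core, while all slices survive in the coordinates used for training.

## 5 DISCUSSION

Hariz et al. (2024) explain low rank through sparsity, and sparsity through depth. Our results show that the bias towards low multilinear rank is already strong enough for exact recovery without either. Depth may still be what aligns the low-rank structure with the coordinate axes, as in their experiments.

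The theorem has four limitations.

- It is asymptotic. The core is fixed, and we do not quantify $d_0$ or the required smallness of $\alpha$. We therefore claim no polynomial running time, unlike the spectrally initialized methods cited above.
- The proof uses the graded initialization. It does not cover equal scales or deeper factors.
- Sampling individual entries violates (H1), so tensor completion is not covered.
- Some structured cores are not regular. For example, diagonal cores of rank at least two violate (R3), and we make no claim about them.

## 6 CONCLUSION

Gradient flow on an unconstrained Tucker factorization recovers generic tensors of low multilinear rank from $O(r_1d^{N/2})$ Gaussian measurements. The spectral step and the choice of rank, which earlier algorithms perform explicitly, both arise from the dynamics.

## A Proofs

Constants $K$ depend only on $\mathcal C$ (which determines $N$) and may change from line to line. Constants $K_k$ may also depend on an integer $k$. Neither depends on $d$ or $\alpha$. The symbols $O(\cdot)$ and $o(\cdot)$ refer to $\alpha\to0$ with $d$, $\mathcal T$ and $\mathsf A$ fixed. By bilinearity, (H1) implies

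$$|\langle(\mathsf A^*\mathsf A-I)\mathcal X,\tilde{\mathcal X}\rangle|\le\delta\|\mathcal X\|_*\|\tilde{\mathcal X}\|_*\quad\text{for all }\mathcal X,\tilde{\mathcal X}.\tag{5}$$

### A.1 Proof of Lemma 4.1

The conservation law and the formula for $\varrho'$ follow by differentiation. At any fixed time, the conservation law gives simultaneous singular value decompositions

$$V=\nu P\cosh(\Theta)O^\top,\qquad G=\nu O\sinh(\Theta)Z^\top.\tag{6}$$

Here $P,O$ are orthogonal, $Z$ has orthonormal columns, and $\Theta$ is diagonal and nonnegative.

i. Put $e=\exp\int_{t_0}^t\varrho$. Then $(ep)'=M(eq)$ and $(eq)'=M^\top(ep)$. It follows that $z=e(V^\top p-Gq)$ is constant, so $\|z\|\le2\|V(t_0)\|_2$. At time $t$, let

$$u=\cosh(\Theta)P^\top p-\sinh(\Theta)Z^\top q,\qquad v=\cosh(\Theta)Z^\top q-\sinh(\Theta)P^\top p.$$

We have $\|u\|=\|z\|/(e\nu)$ and $\|u\|^2-\|v\|^2=1-\|Z^\top q\|^2\ge0$. Since $P^\top p=\cosh(\Theta)u+\sinh(\Theta)v$,

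$$1\le2\|\cosh\Theta\|_2\|u\|\le\frac{4\|V(t)\|_2\|V(t_0)\|_2}{e\nu^2}.$$

ii. The matrix $X=\binom{V}{G^\top}$ has full column rank and satisfies

$$X'=HX,\qquad H=\begin{pmatrix}0&M\\M^\top&0\end{pmatrix}.$$

Fix $B\in\mathbb R^{d\times k}$ with orthonormal columns. The derivative of $\frac12\log\det(B^\top X^\top XB)$ is the trace of $H$ compressed to the range of $XB$. This is at most $\sum_{i\le k}\sigma_i(M)$. Take for $B$ the top $k$ right singular vectors of $X(t)$ and integrate. The claim follows from $\sigma_k(G)\le\sigma_k(X)$ and $\|X\|_2\le\sqrt2\|V\|_2$. □

### A.2 Proof of Proposition 4.3

For a nonzero scalar core, (R1) is immediate and $\mathsf S=\{0,\mathcal C\}$. Otherwise, almost every core has full multilinear rank, and we count dimensions of semialgebraic sets (Bochnak et al., 1998). The count for (R2) is the usual one for critical points of a distance function (Draisma et al., 2016).

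Let $D=\prod_nr_n$, and fix ranks $\rho_1,\dots,\rho_{N-1}\ge1$. A tensor $\mathcal W$ with these ranks is specified by its column spaces $E_n$ and an element of $E_1\otimes\dots\otimes E_{N-1}\otimes\mathbb R^{r_N}$. Such tensors form a set of dimension at most

$$e_\rho=\sum_{n<N}\rho_n(r_n-\rho_n)+r_N\prod_{n<N}\rho_n.$$

The tensors normal at $\mathcal W$ form a subspace of codimension $e_\rho$. Indeed, the first condition annihilates the block $E_1\otimes\dots\otimes E_{N-1}\otimes\mathbb R^{r_N}$. The $n$-th remaining condition then imposes $\rho_n(r_n-\rho_n)$ independent equations on the block in which $E_n$ is replaced by $E_n^\perp$.

Hence the pairs $(\mathcal W,\mathcal Z)$ with $\mathcal W\ne0$ and $\mathcal Z$ normal at $\mathcal W$ form a set of dimension at most $D$. Almost every fiber of the map $(\mathcal W,\mathcal Z)\mapsto\mathcal W+\mathcal Z$ is therefore finite, which gives (R2). Every nonempty fiber of $(\mathcal W,\mathcal Z)\mapsto\mathcal Z$ has positive dimension, since $\mathcal W$ can be rescaled. The image of this map has dimension less than $D$, which gives (R1).

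Suppose that (R3) fails at $\mathcal W$. Then $\mathcal W=\mathcal C\times_{n<N}\Pi_n(\mathcal W)$, and $\mathcal C$ vanishes on each block in which exactly one $E_n$ is replaced by $E_n^\perp$. For fixed subspaces, these are

$$\sum_{n<N}q_n(r_n-\rho_n)\ \text{ independent equations, where }\ q_n=r_N\prod_{j<N,\,j\ne n}\rho_j\ge\rho_n.$$

The subspaces have $\sum_{n<N}\rho_n(r_n-\rho_n)$ degrees of freedom. It remains to find $n$ with $\rho_n<r_n$ and $q_n>\rho_n$.

Some $n<N$ has $\rho_n<r_n$, because $\mathcal W\ne\mathcal C$. If it is unique, then $q_n=\prod_{j\ne n}r_j\ge r_n>\rho_n$. Otherwise, take two such indices with $\rho_n\le\rho_j$. Then $q_n\ge r_N\rho_j>\rho_n$. □

### A.3 Proof of Proposition 4.5

A multilinear form in at most $2N$ unit vectors of $\mathbb R^d$ has supremum at most twice its maximum over a product of $1/(4N)$-nets. This product has at most $e^{Kd}$ points. We combine this fact with Gaussian tail bounds and Bernstein's inequality (Vershynin, 2018). The latter implies that a sum of $\ell\ge d$ independent centered products of two standard Gaussians is at most $K\sqrt{d\ell}$ in absolute value, outside an event of probability $e^{-K'd}$, where $K'$ grows with $K$.

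It follows that, with probability at least $1-e^{-d}$, (H1) holds with the bound $K\sqrt{d/m}\le Kd^{-1/4}\le\delta$.

Set $s_N^2=\|y\|^2/m$. The components of the $\mathcal A_i$ orthogonal to $\mathcal T$ are independent of $y$. Adding and subtracting an independent Gaussian multiple of $\mathcal T$, we can therefore write

$$\mathcal Y=\xi\mathcal T+s_N\mathcal Z,$$

where $\mathcal Z$ has independent standard Gaussian entries. Outside an event of probability $Ke^{-d}$, we have

$$|\xi-1|\le Kd^{-1/4},\qquad s_N^2\le(1+Kd^{-1/4})\|\mathcal T\|^2/m,$$

and, for all unit rank-one tensors of any order $n<N$,

$$|\langle\mathcal T[\mathcal X],\mathcal Z[\tilde{\mathcal X}]\rangle|\le K\sqrt d,\qquad|\langle\mathcal Z[\mathcal X],\mathcal Z[\tilde{\mathcal X}]\rangle-d^{N-n}\langle\mathcal X,\tilde{\mathcal X}\rangle|\le Kd^{(N-n+1)/2}.$$

For $n\ge2$, the error in (H2) is thus at most $Kd^{-1/4}\le\delta$. For $n=1$, we obtain

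$$\|Y_{(1)}Y_{(1)}^\top-T_{(1)}T_{(1)}^\top-s_N^2Z_{(1)}Z_{(1)}^\top\|_2\le Kd^{-1/4}.$$

Let $D=d^{N-1}$, and let $u$ be a top left singular vector of $T_{(1)}$. By Gaussian concentration (Davidson and Szarek, 2001), each of the bounds

$$\|Z_{(1)}\|_2\le\sqrt D+1.05\sqrt d,\qquad\|Z_{(1)}^\top u\|\ge\sqrt D-1-0.05\sqrt d$$

fails with probability at most $e^{-d/800}$. Since $\|\mathcal T\|^2\le r_1\|T_{(1)}\|_2^2$, we also have $s_N^2\sqrt{dD}\le\frac13(1+Kd^{-1/4})\|T_{(1)}\|_2^2$.

For large $d$, the first half of (H3) therefore holds with $b_1=s_1^2+0.72\|T_{(1)}\|_2^2$. The second half follows from $\|Y_{(1)}^\top u\|^2\ge s_1^2+0.96\|T_{(1)}\|_2^2$. □

### A.4 Proof of Theorem 4.6

We use four lemmas. The first is also needed for Theorem 4.7.

**Lemma A.1.** *Suppose that $V_n^\top V_n=G_{(n)}G_{(n)}^\top$ has rank at most $k$ for each $n<N$, and that $V_N^\top V_N$ equals $I$ or $I+G_{(N)}G_{(N)}^\top$.*

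*i. $\mathcal W$ and $\mathcal G$ have the same multilinear rank. For $n<N$, $W_{(n)}$ and $V_n$ have the same column space.*

*ii. $\|\mathcal W\|\ge(k^{-(N-1)/2}g)^N$.*

*iii. If the gradient of $\langle\mathcal Z,\mathcal W\rangle$ in $(\mathcal G,V_1,\dots,V_{N-1})$ vanishes, then $\mathcal Z$ is normal at $\mathcal W$.*

*iv. After orthogonal changes of basis, $\mathcal T$ is $\mathcal C$ padded with zeros, and $\mathcal G,V_1,\dots,V_{N-1},V_N-I$ are supported on the first $k^{N-1}+\max_nr_n$ coordinates.*

*Proof.* Each $V_n$ is injective on the column space of $G_{(n)}$. This gives (i). The hypothesis of (iii) yields $\mathcal Z\times_{n\le N}V_n^\top=0$ and $Z_{(n)}W_{(n)}^\top=0$ for $n<N$, so (iii) follows from (i) and the invertibility of $V_N$.

For (ii), use $\|\mathcal W\|\ge\|\mathcal G\times_{n<N}V_n\|$ and pass to the singular bases of the $V_n$. There, $\mathcal G$ has at most $k^{N-1}$ nonzero mode-$N$ fibers. One has norm $x\ge k^{-(N-1)/2}g$. It is multiplied by $N-1$ singular values, each of which is the norm of a slice containing it. Thus $\|\mathcal W\|\ge x^N$.

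For (iv), multiply each $V_n$ on the right by an orthogonal matrix to make it positive semidefinite, and compensate in $\mathcal G$. The ranges of $V_1,\dots,V_{N-1},V_N-I$ then lie in the corresponding column spaces of $\mathcal G$, which have dimension at most $k^{N-1}$. Choose bases that begin with the columns of $B_n$ and then span these spaces. □

Part (iv) makes our compactness arguments uniform in $d$.

Along the flow (2), put $\Delta=\frac12\|y\|^2-\Phi$ and $\Lambda=g\prod_{n<N}\|V_n\|$. By (4), $\Lambda\ge g^N$.

**Lemma A.2.** *Let $0<a\le1$. Suppose that $\Delta\ge a\Lambda$ and $0<\Lambda<a/8$ at some time. Then $\Lambda$ later reaches $a/8$, and at that moment $\Delta\ge a^2/11$. Until then, $g\le1$, $(\log g)'\ge\frac a2g^{N-2}$, and $\Delta/\Lambda+2\Lambda$ is nondecreasing.*

*Proof.* Let $F=\langle\mathcal R,\mathcal W\rangle=\Delta-\frac12\|\mathsf A\mathcal W\|^2$. When $\Lambda\le1$, (1), (4) and (5) give $\|\mathsf A\mathcal W\|^2\le4\Lambda^2$, so $F\ge\Delta-2\Lambda^2$.

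By multilinearity, $\langle\mathcal G',\mathcal G\rangle=\langle V_n',V_n\rangle=F$. With $\Omega=g^{-2}+\sum_{n<N}\|V_n\|^{-2}$, this gives

$$(\log\Lambda)'=F\Omega,\qquad\Delta'=\|\theta'\|^2\ge F^2\Omega.$$

While $F>0$, we get $\Delta'\ge(\Delta/\Lambda-2\Lambda)\Lambda'$, which is the asserted monotonicity. It implies $\Delta/\Lambda\ge a-2\Lambda$, and hence $F\ge a\Lambda/2$ as long as $\Lambda\le a/8$. So $F$ stays positive, and $(\log g)'=F/g^2\ge\frac a2g^{N-2}$. Thus $\Lambda$ reaches $a/8$, where $\Delta\ge3a^2/32$. □

**The stage systems.** For $1\le n<N$, *stage $n$* is gradient ascent of $\langle\mathcal Y,\mathcal G\times_{j\le n}V_j\rangle$ in $(\mathcal G,V_1,\dots,V_n)$, on the invariant set

$$V_j^\top V_j=G_{(j)}G_{(j)}^\top\quad(j<n),\qquad V_n^\top V_n=I+G_{(n)}G_{(n)}^\top.$$

We will see that it describes the flow when $g$ is of order $\alpha_n$. For a stage system, write $V=V_n$, $G=G_{(n)}$, $h=\|V\|=\sqrt{d+g^2}$, and $U=(U_j)_{j<n}$ with $U_j=V_j/g$. Define

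$$Y=Y(U)=(\mathcal Y\times_{j<n}U_j^\top)_{(n)},\qquad S=S(U)=(\mathcal T\times_{j<n}U_j^\top)_{(n)},\qquad\varphi=\langle Y,VG\rangle.$$

In the time $\tau$ given by $d\tau=g^{n-1}dt$, the equations become

$$V'=YG^\top,\qquad G'=V^\top Y,\qquad gg'=\varphi,\qquad U_j'=g^{-2}(\nabla_{U_j}\varphi-\varphi U_j).\tag{7}$$

The *margin* is $\mu=\varphi/(gh)=g'/h$. It is the value at $(U,V/h,\mathcal G/g)$ of the function

$$f_n(U_1,\dots,U_n,\mathcal H)=\langle\mathcal Y,\mathcal H\times_{j\le n}U_j\rangle$$

on a product of Frobenius unit spheres. By (7), each argument moves along its spherical gradient, multiplied by $h/g$ or $g/h$. Hence $\mu'\ge(g/h)\|\operatorname{grad}f_n\|^2$.

Suppose that $\mu>0$ at some time. Since $Y$ is bounded, the solution exists for all later $\tau$. Moreover $g\to\infty$, and $\mu$ increases to a limit $\mu_\infty$. By compactness, $\mu_\infty$ is a critical value of $f_n$.

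Set $b_n=s_n^2+\delta$ for $n\ge2$. The next lemma passes an advantage over the noise from one stage to the next.

**Lemma A.3.** *Let $2\le n<N$ and $(\log d)^{-\ell}\le c\le1$. Suppose that a solution of stage $n$ starts with $g=1$, $\mu>0$ and $d\mu^2\ge b_{n-1}+c$. If $d$ is large in terms of $\mathcal C$ and $\ell$, then*

$$\mu_\infty^2\ge s_n^2+\eta,\qquad\text{where }\eta=c^9/(\log d)^3.$$

*Proof.* Write $s=s_n$, $b=b_{n-1}\ge ds^2$, $w=\sqrt{1+s^2}$ and $K_0=\max(1,\|\mathcal T\|^2)$. Assume, for a contradiction, that $\mu_\infty^2<s^2+\eta$.

*Step 1: bounds on $Y$.* Apply (H2) to products of columns, sum over the column indices, and use Cauchy–Schwarz. For arbitrary tuples of matrices $U,\tilde U$, this gives

$$\Big\|Y(\tilde U)Y(U)^\top-S(\tilde U)S(U)^\top-s^2\prod_{j<n}\langle\tilde U_j,U_j\rangle I\Big\|_2\le\delta\prod_{j<n}\|\tilde U_j\|\|U_j\|.\tag{8}$$

The matrix $Y'$ is a sum of terms in which one $U_j$ is replaced by $U_j'$. Since $\langle U_j',U_j\rangle=0$, the term containing $s^2$ disappears from $Y'Y^\top$. Therefore

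$$\|Y'Y^\top\|_2\le K\|U'\|,\qquad\|Y'\|_2\le Kw\|U'\|.\tag{9}$$

The same summation at order $n-1$, using (H3) if $n=2$, gives

$$\|Y\|^2\le b+\|S\|^2\le b+K_0.\tag{10}$$

*Step 2: a monotone quantity.* Use (6) with $\nu=1$. Let $x_i$ be the singular values of $G$, and let $z_i=(P^\top YZ)_{ii}$. Then $gg'=\sum_iz_ix_i\sqrt{1+x_i^2}$, so

$$(g')^2\le\sum_iz_i^2(1+x_i^2)\le\|Y\|^2+\|V'\|^2.$$

By (7), $(gg')'=\|G'\|^2+\|V'\|^2+g^2\|U'\|^2$. As $\|G'\|\ge g'$, we obtain

$$gg''\ge(g')^2-\|Y\|^2+g^2\|U'\|^2.$$

For any constant $\beta$, the quantity $E_\beta=((g')^2-\beta)/g^2$ thus satisfies

$$E_\beta'\ge\frac{2g'}{g^3}(\beta-\|Y\|^2)+\frac{2g'}{g}\|U'\|^2.\tag{11}$$

By (10), $E:=E_{b+K_0}$ is nondecreasing. Its limit is $\mu_\infty^2$, so $E<s^2+\eta$ at all times. Monotonicity of $\mu$ also gives

$$(g')^2\ge(b+c)(1+g^2/d)\ge b+c+s^2g^2.\tag{12}$$

*Step 3: a time at which the signal is visible.* Let $g_-^2=c/(4\eta)$ and $g_+^2=K_0/\eta$. Suppose that $\|S\|^2\le c/2$ whenever $g\in[g_-,g_+]$. By (10) and (11), $E_{b+c/2}$ is then nondecreasing on this range. By (12), it is at least $s^2+2\eta$ at $g_-$. Hence $E\ge s^2+\eta$ at $g_+$, which is impossible.

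So there is a time $\tau_0$ with $g\in[g_-,g_+]$ and $\|S\|^2>c/2$. Since $S$ has rank at most $r_n$, (8) gives

$$\|Y(\tau_0)\|_2^2\ge s^2+\lambda,\qquad\text{where }\lambda=c/(4r_n).$$

*Step 4: the earlier factors barely move.* By (12), $E(\tau_0)\ge s^2-K_0/g_-^2$. Integrating (11) yields

$$\int_{\tau_0}^\infty\frac{g'}g\|U'\|^2\le K\eta/c.$$

Let $L=20(\log d)/\lambda$ and $J=[\tau_0,\tau_0+wL]$. We claim that $g/g'\le K/(w\sqrt{\eta c})$ on $J$. If $s\ge1$, this follows from $g'\ge sg$. If $s<1$, note that $g'=\mu h$ is nondecreasing and at least $\sqrt c$. Then $g/g'\le g_+/\sqrt c+wL\le K/\sqrt{\eta c}$, and $w\le\sqrt2$.

The claim and Cauchy–Schwarz give

$$w\int_J\|U'\|^2\le\frac{Kc^3}{(\log d)^{3/2}},\qquad\int_J\|U'\|\le\frac{Kc}{(\log d)^{1/4}}.\tag{13}$$

*Step 5: the signal forces faster growth.* Apply Lemma 4.1(i) with $M=Y$, starting from a top singular pair of $Y(\tau_0)$. Substituting $q=(Y^\top p-q')/\varrho$ gives

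$$\varrho'\ge\|q'\|^2-\frac{\|Y'Y^\top\|_2+\|Y'\|_2\|q'\|}{\varrho}\ge-\frac{\|Y'Y^\top\|_2}{\varrho}-\frac{\|Y'\|_2^2}{4\varrho^2}.$$

As long as $\varrho^2\ge s^2+\lambda/2$, we have $\varrho\ge w\sqrt{\lambda/2}$. Then (9) implies

$$(\varrho^2)'\ge-K\|U'\|-K\lambda^{-1/2}w\|U'\|^2.$$

By (13), the total decrease on $J$ is less than $\lambda/2$ for large $d$. Hence $\varrho\ge\sqrt{s^2+\lambda/2}$ throughout $J$.

On the other hand, $\|V\|_2\le h$ and $h'=\mu g\le\sqrt{s^2+\eta}\,h$. The integral bound in Lemma 4.1(i) now gives

$$wL\Big(\sqrt{s^2+\lambda/2}-\sqrt{s^2+\eta}\Big)\le\log\big(4(d+g_+^2)\big).$$

For large $d$ we have $\eta\le\lambda/4$, so the left side is at least $\lambda L/8=2.5\log d$. The right side is at most $2\log d$. This is the required contradiction. □

Iterating Lemma A.3 loses powers of $\log d$. The last lemma restores a constant.

**Lemma A.4.** *Under (R1) and (H1), there is $c_*>0$, depending only on $\mathcal C$, such that $f_{N-1}$ has no critical value in $[\sqrt\delta,c_*]$.*

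*Proof.* Otherwise, there is a sequence of instances and critical points with values $\sqrt\delta\le\mu\to0$. For $n<N$, let $Y_n=(\mathcal Y\times_{j<N,\,j\ne n}U_j^\top)_{(n)}$, and define $S_n$ in the same way from $\mathcal T$. By (1) and (5),

$$\|Y_n-S_n\|_2\le K\delta,\qquad\|(\mathcal Y-\mathcal T)\times_{n<N}U_n^\top\|\le K\delta.$$

The critical point equations are $Y_nH_{(n)}^\top=\mu U_n$ and $U_n^\top Y_n=\mu H_{(n)}$. They imply

$$U_n^\top U_n=H_{(n)}H_{(n)}^\top,\qquad Y_nY_n^\top U_n=\mu^2U_n.$$

Eventually $\sigma_{r_n+1}(Y_n)\le K\delta<\mu$, so $U_n$ has rank at most $r_n$. The equations also show that $(I-\Pi_n(\mathcal T))U_n$ and $\mathcal H\times_N(I-\Pi_N(\mathcal T))$ have norm at most $K\delta/\mu\to0$. Finally, $S_nH_{(n)}^\top$ and $\mathcal T\times_{n<N}U_n^\top$ have norm at most $\mu+K\delta\to0$.

By Lemma A.1(iv), with $V_N=I$, we can pass to a limit in a fixed dimension. The limiting tensor $\mathcal H\times_{n<N}U_n$ has its column spaces inside those of $\mathcal T$. It is nonzero by Lemma A.1(ii), and $\mathcal T$ is normal at it by Lemma A.1(iii). This contradicts (R1). □

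*Proof of Theorem 4.6.* Put $c_1=\min(1,\|T_{(1)}\|_2^2/6)$ and $c_n=c_{n-1}^9/(2\log^3d)$. Passing to subsequences, we show by induction on $n<N$ that there are a constant $\bar g_n\ge\sqrt d$ and a time at which the flow (2) satisfies

$$g=\bar g_n\alpha_n,\qquad\Delta>0,\qquad d^{N-1-n}(\Delta/\Lambda)^2\ge b_n+c_n.\tag{14}$$

For $n=1$, start at time zero. For $n\ge2$, start at the first time with $g=\alpha_n$ after the time obtained for $n-1$. Lemma A.2, applied with an $a$ that may depend on $d$, shows that this time exists. It also shows that $\Delta/\Lambda$ has decreased by at most $o(1)$ in between, because $\Lambda=o(1)$.

Divide $\mathcal G,V_1,\dots,V_n$ by $\alpha_n$, divide $V_j$ by $\alpha_j$ for $j>n$, and multiply time by $\alpha_n^{n-1}\prod_{j>n}\alpha_j$. By (4), the rescaled starting points converge along a subsequence, and the factors with $j>n$ tend to orthogonal matrices.

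The rescaled equations are (3), with $\mathcal R=\mathcal Y+o(1)$ on bounded sets, except that the velocity of $V_j$ for $j>n$ is multiplied by $\alpha_n^2/\alpha_j^2=o(1)$. These factors are therefore constant in the limit, and we absorb them into $\mathcal G$. By continuous dependence, the rescaled flow converges to a solution of stage $n$, on compact intervals of existence of that solution.

Since $\Delta=\langle\mathcal Y,\mathcal W\rangle+O(\Lambda^2)$, and $\|V_j\|/\alpha_j\to\sqrt d$ for $j>n$, we have

$$d^{(N-1-n)/2}\,\Delta/\Lambda\to\mu$$

wherever the limiting core is nonzero. It thus suffices to show that $\mu_\infty^2>b_n+c_n$, and then to take $\bar g_n$ large.

For $n=1$, the matrix $Y=Y_{(1)}$ is constant. The singular values of $V$ and $G$ are $\cosh(\tau\sigma_i(Y))$ and $\sinh(\tau\sigma_i(Y))$. So $\mu_\infty=\|Y_{(1)}\|_2$, and (H3) applies. For $n\ge2$, Lemma A.3 gives $\mu_\infty^2\ge s_n^2+2c_n>b_n+c_n$, since $c_n>\delta$ for large $d$. This proves (14).

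At the last stage, $\mu_\infty\ge\sqrt\delta$, so Lemma A.4 gives $\mu_\infty>c_*$. Enlarging $\bar g=\bar g_{N-1}$, we obtain a time $t_1$ with $g=\bar g\alpha$ and $\Delta/\Lambda\ge a:=\min(1,c_*)$. Let $t_2$ be the first later time with $\Lambda=a/8$. Lemma A.2 gives (i) and (iii), and integrating its bound on $(\log g)'$ gives (ii). □

### A.5 Proof of Theorem 4.7

It suffices to prove the conclusion along a subsequence of any sequence $\alpha\to0$. Take the subsequence from Theorem 4.6. The parameters are chosen in this order: an integer $k\ge\max_nr_n$, large in terms of $\mathcal C$; then $d$, large in terms of $\mathcal C$ and $k$; and finally $\alpha$.

Let $\mathsf B$ be the set of parameters for which $V_n^\top V_n=G_{(n)}G_{(n)}^\top$ has rank at most $k$ for all $n<N$, and $V_N^\top V_N=I+G_{(N)}G_{(N)}^\top$. Put $\mathcal E=\mathcal T-\mathcal W$, and define the fully observed quantities

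$$\bar\Phi=\tfrac12\|\mathcal E\|^2,\qquad\bar M_n=(\mathcal E\times_{j\ne n}V_j^\top)_{(n)}.$$

Consider the sets

$$\mathsf L=\{\theta\in\mathsf B:\Phi\le\tfrac12\|y\|^2-\tfrac{a^2}{11}\},\qquad\bar{\mathsf L}=\{\theta\in\mathsf B:\bar\Phi\le\tfrac12\|\mathcal T\|^2-\tfrac{a^2}{20}\}.$$

By (1) and (5), any $\mathcal X$ whose first $N-1$ ranks are at most $2k$ satisfies

$$\big|\|\mathsf A\mathcal X\|^2-\|\mathcal X\|^2\big|\le K_k\delta\|\mathcal X\|^2.\tag{15}$$

Hence $\mathsf L\subset\bar{\mathsf L}$ for large $d$. By Lemma A.1(ii), both sets are compact, with $g\le K_k$.

Within distance $1$ of $\bar{\mathsf L}$, (1) bounds by $K_k$ the nuclear norms of $\mathcal W$ and of its first two derivatives in unit directions. It does the same for the tensor paired with $\mathcal R$ in $p^\top M_nq$, for $n<N$ and unit $p,q$. By (5), on this neighborhood,

$$|\Phi-\bar\Phi|+\|\nabla\Phi-\nabla\bar\Phi\|+\|M_n-\bar M_n\|_2\le K_k\delta,\tag{16}$$

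$$\|\nabla^2\Phi\|_2\le K_k,\qquad\|M_n'\|_2\le K_k\|\theta'\|.\tag{17}$$

From now on, $K_k$ is a fixed constant for which these bounds hold.

*Step 1: critical points of $\bar\Phi$ in $\bar{\mathsf L}$.* At such a point, $\mathcal E$ is normal at $\mathcal W$ by Lemma A.1(iii). Thus

$$W_{(n)}W_{(n)}^\top=T_{(n)}W_{(n)}^\top\quad(n<N),\qquad\mathcal W=\mathcal T\times_{n<N}\Pi_n(\mathcal W).$$

All column spaces of $\mathcal W$ therefore lie in those of $\mathcal T$. Identifying $\mathsf S$ with its image under the $B_n$, we get $\mathcal W\in\mathsf S\setminus\{0\}$. Lemma A.1(i) and (ii) then give $g\le g_0$, for a constant $g_0$ that does not depend on $k$.

For $j<N$, the nonzero singular values of $V_j$ are at least $1/K$. Indeed, $W_{(j)}$ belongs to a finite set, has the same rank as $V_j$, and is the product of $V_j$ with a bounded matrix. Also $V_N^\top V_N\succeq I$.

If $\mathcal W\ne\mathcal T$, fix a mode $n=n(\mathcal W)$ given by (R3). Then $\bar M_n$ is the nonzero matrix $(\mathcal E\times_{j<N,\,j\ne n}\Pi_j(\mathcal W))_{(n)}$ multiplied by the Kronecker product of the other factors. The rows of the former lie in the column space of the latter. So $\bar M_n\ne0$, and its nonzero singular values exceed $4\gamma$, where $\gamma>0$ depends only on $\mathcal C$.

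*Step 2: $\Phi$ has no spurious critical point near $\mathcal T$.* Let $\theta\in\mathsf B$ be critical for $\Phi$, so that $\mathcal R$ is normal at $\mathcal W$. Write $\Pi_n=\Pi_n(\mathcal W)$ and $D_n=(I-\Pi_n)\Pi_n(\mathcal T)$. Since $(I-\Pi_n)T_{(n)}=(I-\Pi_n)E_{(n)}$, we have $\|D_n\|_2\le K\|\mathcal E\|$. Telescoping gives

$$\mathcal T=\mathcal T\times_{n<N}\Pi_n+\sum_{n<N}\mathcal W\times_nD_n+\sum_{n<N}\mathcal E\times_{j<n}\Pi_j\times_nD_n.$$

The tensor $\mathcal R$ is orthogonal to $\mathcal W$, to the first term, and to the first sum. Applying (15) to the remaining terms, we get

$$\tfrac12\|\mathcal E\|^2\le\|\mathsf A\mathcal E\|^2=\langle\mathcal R,\mathcal T\rangle\le K\|\mathcal E\|^3.$$

Hence there is $\zeta>0$, depending only on $\mathcal C$, such that $\|\mathcal E\|\le\zeta$ forces $\mathcal E=0$. We also take $\zeta$ smaller than one third of the least distance between two points of $\mathsf S$.

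*Step 3: a stopping time.* Suppose that $\sqrt d\,\alpha\le g\le g_0+1$ at some time. Then $\|V_j\|\le\sqrt2g$ for $j<N$. By (1) and (5), for $n<N$,

$$\|\bar M_n\|\le Kg^{N-2},\qquad\|M_n-\bar M_n\|_2\le K\delta g^{N-2}.$$

Taking $d$ so large that $\delta\le k^{-1/2}$, we obtain

$$\frac1k\sum_{i\le k}\sigma_i(M_n)\le Kk^{-1/2}g^{N-2}.\tag{18}$$

Theorem 4.6 and Lemma 4.1(ii) give $\sigma_k(G_{(n)}(t_2))=O(\alpha^{1-K/\sqrt k})$. This is $o(\sqrt\alpha)$ if $k$ is large.

Fix $\epsilon>0$. Let $t_3\in[t_2,\infty]$ be the first time at which $\Phi\le\epsilon$, or $\sigma_k(G_{(n)})\ge\sqrt\alpha$ for some $n<N$. By (4), every finite limit as $\alpha\to0$ of points $\theta(t)$ with $t\in[t_2,t_3]$ lies in $\mathsf L$. The points $\theta(t_2)$ are bounded, $\mathsf L$ is compact, and the trajectories are continuous. Therefore

$$\sup_{t\in[t_2,t_3]}\operatorname{dist}(\theta(t),\mathsf L)=o(1).\tag{19}$$

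In particular, $g$ is bounded away from zero on this interval, uniformly in small $\alpha$.

*Step 4: there are at most $|\mathsf S|$ plateaus.* By Step 1, Lemma A.1(iv) and compactness, we can choose $0<\eta_1\le\gamma^2/(3K_k)$, independent of $d$, with the following property. Every $\theta\in\bar{\mathsf L}$ with $\|\nabla\bar\Phi\|\le4\eta_1$ satisfies:

- $g\le g_0+\frac12$, and $\|\mathcal W-\mathcal W^*\|\le\zeta/2$ for some $\mathcal W^*\in\mathsf S\setminus\{0\}$;
- if $\mathcal W^*\ne\mathcal T$, then $\bar M_{n(\mathcal W^*)}$ has spectral norm above $4\gamma$ and no singular value in $[\gamma/2,4\gamma]$.

In the same way, choose $0<\eta_2\le\eta_1$, independent of $d$, so that on $\bar{\mathsf L}$,

$$\|\nabla\bar\Phi\|\le2\eta_2\quad\Longrightarrow\quad\big|\bar\Phi-\tfrac12\|\mathcal W^*-\mathcal T\|^2\big|\le\eta_1^2/K_k.$$

Call $t\in[t_2,t_3)$ *slow* if $\|\nabla\Phi\|<3\eta_1$, and *very slow* if $\|\nabla\Phi\|\le\eta_2$. A *plateau* is a maximal interval of slow times that contains a very slow time.

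Take $d$ large and then $\alpha$ small. By (16), (17) and (19), on each plateau $g\le g_0+1$, and $\mathcal W$ stays within $\zeta$ of a single $\mathcal W^*\in\mathsf S\setminus\{0\}$. We call $\mathcal W^*$ its label. If $\mathcal W^*\ne\mathcal T$ and $n=n(\mathcal W^*)$, then throughout the plateau

$$\|M_n\|_2>3\gamma,\qquad M_n\text{ has no singular value in }[\gamma,3\gamma],\qquad\|M_n'\|_2\le\gamma^2.\tag{20}$$

At any two very slow times with the same label, the values of $\Phi$ differ by at most $3\eta_1^2/K_k$. On the other hand, (17) gives

$$\big|(\|\nabla\Phi\|^2)'\big|\le2K_k\|\nabla\Phi\|^2=-2K_k\Phi'.$$

Between very slow times in different plateaus, $\|\nabla\Phi\|^2$ rises from at most $\eta_1^2$ to at least $9\eta_1^2$. So $\Phi$ drops by at least $4\eta_1^2/K_k$. Different plateaus therefore have different labels.

*Step 5: the plateaus are short.* On a plateau with label $\mathcal W^*\ne\mathcal T$, apply Lemma 4.1(i) in mode $n=n(\mathcal W^*)$, starting from a top singular pair. Initially $\varrho>3\gamma$.

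By (20), the symmetric matrix $H$ of Section A.1 has no eigenvalue within $\gamma$ of $2\gamma$. Whenever $\varrho=2\gamma$, we thus have

$$\|p'\|^2+\|q'\|^2=\Big\|(H-2\gamma I)\binom pq\Big\|^2\ge2\gamma^2,$$

and so $\varrho'>0$. Hence $\varrho$ never falls below $2\gamma$. The integral bound shows that the plateau has length at most $(2\gamma)^{-1}\log(K/\alpha_n^2)$.

By Step 4, these plateaus have total length at most $K\log(1/\alpha)$. This constant depends only on $|\mathsf S|$, $\gamma$, $g_0$ and $N$. In particular, it does not depend on $k$.

At all other times in $[t_2,t_3)$, $\|\nabla\Phi\|$ is bounded below uniformly in small $\alpha$. Outside the plateaus, it exceeds $\eta_2$. On a plateau with label $\mathcal T$, all limit points as $\alpha\to0$ lie in the compact set

$$\{\theta\in\mathsf L:\|\mathcal E\|\le\zeta,\ \Phi\ge\epsilon\},$$

which contains no critical point by Step 2. Since $\int\|\nabla\Phi\|^2\le\frac12\|y\|^2$, these remaining times have total length $O(1)$. In particular, $t_3<\infty$.

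*Step 6: the rank stays small.* Apply Lemma 4.1(ii) on $[t_1,t_3]$. Use (18) on $[t_1,t_2]$ and on the plateaus with label different from $\mathcal T$. At the remaining times, $M_n=O(1)$ by (19). This gives

$$\sigma_k(G_{(n)}(t_3))=O(\alpha^{1-K/\sqrt k})\qquad(n<N),$$

with $K$ independent of $k$. Choose $k$ so that $K/\sqrt k\le1/4$, both here and in Step 3. The right side is then $o(\sqrt\alpha)$. By the definition of $t_3$, we must have $\Phi(\theta(t_3))\le\epsilon$.

*Step 7: convergence.* We use the gradient inequality of Łojasiewicz (1965) in the following form. For a nonnegative polynomial $\Phi$ and a compact set, there are $\epsilon_0,\kappa>0$ and $\vartheta\in(0,1)$ such that $\|\nabla\Phi\|\ge\kappa\Phi^\vartheta$ at all points of the set where $\Phi\le\epsilon_0$.

Apply it to the closed $2$-neighborhood of $\mathsf L$. The constants do not depend on $\alpha$ or $\epsilon$. While the flow is in this set and $0<\Phi\le\epsilon_0$,

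$$-(\Phi^{1-\vartheta})'\ge\kappa(1-\vartheta)\|\theta'\|.$$

Take $\epsilon\le\epsilon_0$ so small that $\ell_\epsilon:=\epsilon^{1-\vartheta}/(\kappa(1-\vartheta))<1$. By (19), the trajectory cannot leave the neighborhood after $t_3$, and its remaining length is at most $\ell_\epsilon$. It therefore converges to a critical point, which has zero loss by the same inequality.

This limit lies within $\ell_\epsilon+o(1)$ of $\mathsf L$. Since $\epsilon$ is arbitrary, the limits are bounded as $\alpha\to0$, and all their accumulation points are zeros of $\Phi$ in $\mathsf L$. By (15), every such zero has $\mathcal W=\mathcal T$. □

### A.6 Proof of Proposition 4.9

i. By Step 7 above, every sequence $\alpha\to0$ has a subsequence along which the limiting parameters converge to a point of $\mathsf B$ with $\mathcal W=\mathcal T$. By Lemma A.1(i), at such a point $G_{(n)}$ has rank $r_n$ for every $n$, and $V_n$ has rank $r_n$ for $n<N$. The claim follows from continuity of singular values.

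ii. Let $\tilde{\mathcal G}$ be the limiting core when all $Q_n=I$. For general $Q_n$, the limiting core is $\tilde{\mathcal G}\times_{n\le N}Q_n^\top$. Its $i$-th slice in mode $n$ has norm

$$\|\tilde G_{(n)}^\top Q_ne_i\|\ge\|\tilde G_{(n)}\|_2\,|\langle u,Q_ne_i\rangle|,$$

where $u$ is a top left singular vector of $\tilde G_{(n)}$. By (i), the first factor is bounded below for small $\alpha$. The second is distributed as the absolute value of a coordinate of a uniform unit vector, which has no atom at zero. A union bound over $n$ and $i$ finishes the proof. □
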